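# THE SECOND-ORDER COST OF JOINT QUANTILE INFERENCE UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A locally private confidence set for several quantiles must learn both their locations and the density values that determine its size. We determine how much this costs. For densities that are $\beta$-Hölder at the quantiles, $0<\beta\le1$, we give an online procedure with one report per user and coverage error $O(n^{-\beta/(2+\beta)})$. The bound covers ellipsoids and simultaneous intervals, and it holds conditionally after mechanism selection. With an optimal public channel, the expected ellipsoid volume is within a factor $1+O(n^{-\beta/(2+\beta)})$ of an oracle that knows the densities and queries all $n$ users at the true quantiles. A matching lower bound holds for confidence sets of any shape under any locally private protocol, including fully interactive ones. It applies for every $\beta<1$, and for $\beta=1$ when the Lipschitz constant exceeds a fixed threshold. In these cases the minimax relative excess volume has exact order $n^{-\beta/(2+\beta)}$.

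## 1 INTRODUCTION

Summaries of body mass, income or response time usually give several quantiles together, and comparisons among them require a joint confidence set. We consider $n$ users holding independent observations with distribution function $F$. Their reports satisfy $\varepsilon$-local differential privacy (LDP), and the target is

$$\boldsymbol Q=(Q_1,\dots,Q_k)^\top,\qquad Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\dots<\tau_k<1 .$$

We ask how fast a confidence set can approach both its nominal level and the smallest possible volume.

The closest work is Anonymous (2027), whose scores and confidence geometries we adopt. That paper selects a channel from a finite library and proves conditional coverage $1-\alpha+o_{\mathbb P}(1)$ under a local Hölder condition (Theorem 3.2 and Proposition 3.3 there). Users spent on the pilot and the density probe are excluded from the final average. Its quantitative coverage bounds are of order $n^{-1/6}$ up to logarithms and require a globally smooth density. Its concluding section asks how to reduce the loss from localization.

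Liu et al. (2023) treat one quantile by self-normalization. Liu & Hu (2026) obtain asymptotic coverage on growing grids from three disjoint cohorts. Cai et al. (2026) construct confidence sequences from parallel recursions; for Lipschitz densities, their variance-estimation exponent is below $1/6$. Steinberger (2024) develops first-order LDP efficiency for parametric models, and Barnes et al. (2020) bound Fisher information under interaction. These results do not give the optimal joint rate for coverage and size.

Two difficulties arise. The first is that a $\beta$-Hölder density value can be privately estimated only at rate $n^{-\beta/(2+2\beta)}$ (Rohde & Steinberger, 2020). A faster rate for the confidence set therefore requires cancellation. The second is that the size of a confidence set need not estimate the density at all, so density lower bounds do not apply to it directly.

For the upper bound, we add a small random shift, or dither, to the thresholds. One report then serves localization, density estimation and inference. Using perturbed design points for both a root and its slope goes back to Venter (1967). Here the dithers remain independent given the entire sequence of reports. As a result, density noise affects coverage only through its variance, as it does for the nonprivate studentized quantile (Hall & Sheather, 1988).

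For the lower bound, we show that a valid set with nearly optimal expected volume must have nearly constant volume. Such a set cannot expand enough when the density falls slightly in a narrow window around one quantile. This last step follows the idea of the constrained risk inequality of Brown & Low (1996).

Section 2 gives the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 A FULL-SAMPLE PROCEDURE FOR JOINT INFERENCE

### 2.1 Distributions, scores and decoding

Fix $k$, $\boldsymbol\tau=(\tau_1,\dots,\tau_k)^\top$, $\varepsilon>0$ and $\alpha\in(0,1)$. Rescale the public bounds on the quantiles to $[0,1]$. For $\beta\in(0,1]$ and $L,\rho>0$, let $\mathcal F=\mathcal F(\beta,L,\rho)$ contain the distribution functions on $\mathbb R$ with the following properties.

1. The margins $Q_1$ and $1-Q_k$, and all gaps $Q_{j+1}-Q_j$, are at least $\rho$.
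2. On each $[Q_j-\rho,Q_j+\rho]$, $F$ is absolutely continuous with a density satisfying
$$\rho\le f(Q_j)\le1/\rho,\qquad |f(x)-f(Q_j)|\le L|x-Q_j|^\beta. \tag{1}$$

Every distribution covered by Theorem 3.2 of Anonymous (2027) belongs to such a class with the same $\beta$. Write $D=\operatorname{diag}\{f(Q_j)\}$, and apply $F$ and $f$ to vectors coordinatewise.

Given ordered thresholds $q$, a user forms the category $c=\sum_j\mathbf 1\{X>q_j\}\in\{0,\dots,k\}$. The user reports $Y\sim\mathsf W(\cdot\mid c)$ from a finite channel with $\mathsf W(y\mid c)\le e^\varepsilon\mathsf W(y\mid c')$. A decoder $a_y\in\mathbb R^k$ is *unbiased* if $\mathbb E(a_{Y,j}\mid c)=\mathbf 1\{c<j\}$. The score $U=\boldsymbol\tau-a_Y$ then has mean $\boldsymbol\tau-F(q)$. Let $G$ bound $|\boldsymbol\tau-a_y|$.

At $q=\boldsymbol Q$, the category probabilities are $\pi_c=\tau_{c+1}-\tau_c$, where $\tau_0=0$ and $\tau_{k+1}=1$. The score covariance $\Sigma$ at $\boldsymbol Q$ is therefore public. Conditioning on the category gives $\Sigma\succeq(\tau_i\wedge\tau_j-\tau_i\tau_j)_{i,j}\succ0$, whatever the channel.

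### 2.2 The oracle volume

Define

$$\Lambda=\{\lambda\in(0,\infty)^{k+1}:\pi^\top\lambda=1,\ \lambda_c\le e^\varepsilon\lambda_{c'}\text{ for all }c,c'\},$$

and put $s(\lambda)=(\lambda_{j-1}-\lambda_j)_{j=1}^k$ and $\mathcal S=s(\Lambda)$. For a mean-zero probability measure $\mu$ on $\mathcal S$, let $I(\mu)=\int ss^\top d\mu$.

**Proposition 2.1 (Volume-optimal channel).** *The determinant of $I(\mu)$ is maximized at some $I_*\succ0$. There is a finite $\varepsilon$-LDP channel with an unbiased decoder and $\Sigma=I_*^{-1}$. Every unbiased pair has $\det\Sigma\ge1/\det I_*$.*

This is the determinant form of the staircase reduction in Kairouz et al. (2016) and Anonymous (2027, Theorems 2.1 and C.1). We use it to define the benchmark

$$v_n(F)=\frac{v_n}{\det D},\qquad v_n=\omega_k\,(c_\alpha/n)^{k/2}(\det I_*)^{-1/2}. \tag{2}$$

Here $\omega_k$ is the volume of the unit ball and $c_\alpha$ is the $(1-\alpha)$ quantile of $\chi^2_k$. Thus $v_n(F)$ is the Wald volume for the best channel, known $D$, and $n$ reports taken at $\boldsymbol Q$.

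### 2.3 Online dither–then–freeze estimation

Set

$$m=\lfloor n/2\rfloor,\qquad h=n^{-1/(2+\beta)},\qquad \delta_n=n^{-\beta/(2+\beta)}=h^\beta=\frac1{nh^2}. \tag{3}$$

Use steps $\gamma_t=\gamma_0t^{-\nu}$, where $\gamma_0>0$ and $\frac12+\frac1{2+\beta}\le\nu<1$. Let $\Pi$ be Euclidean projection onto $\{0\le q_1\le\dots\le q_k\le1\}$, and start at any point $\boldsymbol q_0$ of this set.

**Algorithm 1.**

1. For $t=1,\dots,m$, draw $u_t$ independently and uniformly from $[-1,1]$. Query user $t$ at $\boldsymbol q_{t-1}+hu_t\mathbf 1_k$, decode the score $U_t$, and set $\boldsymbol q_t=\Pi(\boldsymbol q_{t-1}+\gamma_tU_t)$.
2. Compute
$$\overline{\boldsymbol q}=\frac1m\sum_{t=1}^m\boldsymbol q_{t-1},\qquad \widetilde f=-\frac3{mh}\sum_{t=1}^mu_tU_t .$$
Put $\widehat f_j=\max(\widetilde f_j,1/n)$ and $\widehat D=\operatorname{diag}(\widehat f_j)$.
3. Query users $m+1,\dots,n$ at $\overline{\boldsymbol q}$, and return
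$$\widehat{\boldsymbol Q}=\overline{\boldsymbol q}+\widehat D^{-1}\frac1n\sum_{t=1}^nU_t. \tag{4}$$

Each user reports once through $\mathsf W$, so the protocol is $\varepsilon$-LDP. The running state has size $O(k)$, and the tuning does not involve $L$ or $\rho$. Equation (4) has the form of the fixed-threshold correction of Anonymous (2027). The differences are that the sum includes the localization reports and that those same reports supply $\widehat D$.

### 2.4 Joint confidence sets

For a convex Borel set $K=-K$, report

$$\mathcal C_n(K)=\widehat{\boldsymbol Q}+n^{-1/2}\widehat D^{-1}K. \tag{5}$$

The choice $K=\{x:x^\top\Sigma^{-1}x\le z\}$ gives a Wald ellipsoid. The choice $K=\{x:\max_j|x_j|/\Sigma_{jj}^{1/2}\le z\}$ gives simultaneous intervals.

The critical value $z$ may be calibrated under $N_k(0,\Sigma)$. Alternatively, the exact frozen-score rule of Anonymous (2027) calibrates it under the public law of a normalized sum of $n$ independent scores at $\boldsymbol Q$, with boundary randomization.

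## 3 THEORETICAL RESULTS

### 3.1 Coverage and size after selection

**Theorem 3.1 (Coverage error and expected size).** *There are constants $C$ and $n_0$, depending only on $k,\boldsymbol\tau,\varepsilon,\beta,L,\rho,G,\gamma_0,\nu$, such that the following hold for every unbiased pair with score bound $G$, every $F\in\mathcal F$ and every $n\ge n_0$.*

*(i) For every convex Borel set $K=-K$,*
$$\big|\mathbb P_F\{\boldsymbol Q\in\mathcal C_n(K)\}-\mathbb P\{N_k(0,\Sigma)\in K\}\big|\le C\delta_n .$$

*(ii) For every $J\subseteq\{1,\dots,k\}$,*
$$\Big|\mathbb E_F\prod_{j\in J}\frac{f(Q_j)}{\widehat f_j}-1\Big|\le C\delta_n .$$

By (ii), the expected volume and each expected coordinate width are within a factor $1+O(\delta_n)$ of their values with $D$ known. Since the constants are uniform over channels, mechanism selection does not change the rate.

**Corollary 3.2 (Conditional coverage after selection).** *Suppose an unbiased pair with score bound $G$ is selected using a sigma-field $\mathcal G$ independent of the data and randomization in Algorithm 1. With Gaussian or exact frozen-score calibration, the Wald ellipsoid and the simultaneous intervals each satisfy*
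$$\big|\mathbb P_F(\boldsymbol Q\in\mathcal C_n\mid\mathcal G)-(1-\alpha)\big|\le C\delta_n\quad\text{almost surely},$$
*for all $F\in\mathcal F$ and $n\ge n_0$.*

The $o_{\mathbb P}(1)$ guarantee of Anonymous (2027) is thus replaced by a uniform rate under the same local smoothness condition. For $\beta=1$ the rate is $n^{-1/3}$.

The normalization also uses all $n$ users. With the default splits of that paper and $k=5$, the same channel gives limiting volumes larger by a factor $0.7^{-5/2}\approx2.4$ for the recursive average and $0.35^{-5/2}\approx13.8$ for fixed thresholds. Volume selection needs no pilot here. For width selection, reserving $O(n\delta_n)$ pilot users changes the normalization by only a factor $1+O(\delta_n)$.

### 3.2 A lower bound for all private protocols

By an *$\varepsilon$-LDP protocol* we mean any transcript $Z$ whose conditional density given the data, relative to a fixed $\sigma$-finite measure, has the form

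$$\prod_{i=1}^ng_i(z,x_i),\qquad 0<g_i(z,x)\le e^\varepsilon g_i(z,x')<\infty, \tag{6}$$

with measurable $g_i$. This includes sequential protocols with arbitrary reports and public randomness. It also includes fully interactive blackboard protocols whose complete transcript is $\varepsilon$-differentially private for each user. There, $g_i$ is the product of user $i$'s message probabilities; see Barnes et al. (2020).

Server randomization is part of $Z$. A confidence set is any $\mathcal C(Z)\subseteq\mathbb R^k$ with measurable graph.

**Theorem 3.3 (Lower bound for coverage and volume).** *There are $c,L_0>0$, depending only on $k,\boldsymbol\tau,\varepsilon,\alpha,\beta$, with the following property. Let $\rho<\min_c\pi_c$, and suppose that $\beta<1$, or that $\beta=1$ and $L\ge L_0$. Let $\mathcal F^\circ$ consist of the members of $\mathcal F$ supported on $[0,1]$ with an $L_0$-Lipschitz density there. For all sufficiently large $n$, if an $\varepsilon$-LDP confidence set and a number $\Delta\ge0$ satisfy*

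$$\inf_{F\in\mathcal F}\mathbb P_F(\boldsymbol Q\in\mathcal C)\ge1-\alpha-\Delta,\qquad \sup_{F\in\mathcal F^\circ}\frac{\mathbb E_F\operatorname{vol}(\mathcal C)}{v_n(F)}\le1+\Delta, \tag{7}$$

*then $\Delta\ge cL^{2/(2+\beta)}\delta_n$.*

Volume is constrained in (7) only at Lipschitz densities. A set that is valid over a class with $\beta<1$ must therefore pay that class's rate even at some Lipschitz densities. In particular, the second-order cost cannot be reduced by adapting to $\beta$.

### 3.3 The minimax excess volume

Define

$$\mathcal E_n=\inf_{\mathcal C}\ \sup_{F\in\mathcal F}\Big\{\frac{\mathbb E_F\operatorname{vol}(\mathcal C)}{v_n(F)}-1\Big\}.$$

The infimum is over all $\varepsilon$-LDP protocols and confidence sets with coverage at least $1-\alpha$ throughout $\mathcal F$ at sample size $n$.

**Corollary 3.4 (Exact second-order rate).** *Under the conditions on $\beta,L,\rho$ in Theorem 3.3,*
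$$\mathcal E_n\asymp n^{-\beta/(2+\beta)} .$$
*The upper bound holds for every $\beta\in(0,1]$ and $L>0$. It is attained by Algorithm 1 with the channel of Proposition 2.1 and Wald critical value $c_\alpha+C'\delta_n$, for a constant $C'$ depending on the class.*

## 4 CONCLUDING REMARKS

The same private reports can be used for localization, density estimation and inference. The remaining cost balances the density bias $h^\beta$ against the density variance $1/(nh^2)$. In the range of Theorem 3.3, neither a different channel, nor further interaction, nor a different shape of confidence set improves the resulting order.

The results fix $k$, $\varepsilon$ and the horizon, and we report no numerical experiments. The lower bound concerns volume, so it establishes optimality of interval width only for $k=1$. The exact second-order constant and the lower bound for $\beta=1$ with small $L$ remain open.

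## A MECHANISM-DESIGN PROOF

For $\theta\in\mathbb R^k$, put $\theta_0=\theta_{k+1}=0$ and $p_c(\theta)=\pi_c+\theta_{c+1}-\theta_c$. Every category law has this form, with cumulative probabilities $\boldsymbol\tau+\theta$. Summation by parts gives

$$p(\theta)^\top\lambda=1+\theta^\top s(\lambda),\qquad\lambda\in\Lambda. \tag{8}$$

*Proof of Proposition 2.1.* The map $s$ is an affine bijection from $\{\pi^\top\lambda=1\}$ onto $\mathbb R^k$, and $s(\mathbf 1)=0$. Hence $\mathcal S$ is a compact polytope with zero in its interior. Splitting each point into a mixture of vertices preserves the mean of $\mu$ and increases $I(\mu)$ in the Loewner order. By compactness, a measure on the vertices maximizes the determinant, and the maximum is positive.

A finitely supported mean-zero measure with masses $\mu_y$ at $s_y=s(\lambda_y)$ satisfies $\sum_y\mu_y\lambda_y=\mathbf 1$. It therefore defines the $\varepsilon$-LDP channel $\mathsf W(y\mid c)=\mu_y\lambda_{y,c}$. Conversely, every channel arises in this way, with $\mu_y=\sum_c\pi_c\mathsf W(y\mid c)$.

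By (8), a decoder is unbiased exactly when $\sum_y\mu_ya_y=\boldsymbol\tau$ and $\sum_y\mu_ya_ys_y^\top=\mathrm{Id}$. The matrix Cauchy–Schwarz inequality then gives $\Sigma\succeq I(\mu)^{-1}$. The unbiased decoder $a_y=\boldsymbol\tau+I(\mu)^{-1}s_y$ attains equality. □

## B STOCHASTIC-APPROXIMATION TOOLS AND PROOFS

Throughout, $n$ is large, $\delta=\delta_n$, and $\|\cdot\|_p$ is the $L^p$ norm. Constants depend only on $p$ and the quantities listed in Theorem 3.1. The choices in Section 2.3 give

$$n^{1/2-\nu}\le h,\qquad n^{-1/2}\le n^{-\nu/2}\le h\le\delta,\qquad n^{-\beta/2}\le\delta,\qquad nh^{2+2\beta}=\delta. \tag{9}$$

Put $e_t=\boldsymbol q_t-\boldsymbol Q$ and $\bar e=\overline{\boldsymbol q}-\boldsymbol Q$. Let $\mathcal H_t=\sigma(Y_1,\dots,Y_t)$. This filtration **does not include the dithers**, but $U_t$ and $e_t$ are adapted to it. Define

$$H_j(x)=\frac12\int_{-1}^1F(Q_j+x+hu)\,du-\tau_j,$$

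and let $H$ act coordinatewise on vectors. For $t\le m$, the variables $M_t=U_t+H(e_{t-1})$ are bounded martingale differences for $(\mathcal H_t)$.

**Lemma B.1 (Smoothed drift).** *Put $b=H(0)$ and $D_h=\operatorname{diag}\{H_j'(0)\}$. For $e\in[-1,1]^k$, write $H(e)=b+D_he+R(e)$. Then*
$$|b|\le Ch^{1+\beta},\qquad\|D_h-D\|\le C\delta,\qquad|R(e)|\le Ch^{\beta-1}|e|^2,$$
*and $e^\top\{H(e)-b\}\ge c|e|^2$.*

*Proof.* The linear part of $F$ integrates to zero in $H_j(0)$, so (1) bounds $b$. For $|x|\le\rho/2$,
$$H_j'(x)-f(Q_j)=\frac1{2h}\int_{x-h}^{x+h}\{f(Q_j+y)-f(Q_j)\}\,dy .$$
Its absolute value is at most $L(h+|x|)^\beta$, which bounds $D_h-D$.

If $|x|\le h$, the windows for $x$ and $0$ differ on a subset of $[-2h,2h]$ of length $2|x|$. Thus $|H_j'(x)-H_j'(0)|\le Ch^{\beta-1}|x|$. If $h<|x|\le\rho/2$, this difference is at most $C|x|^\beta\le Ch^{\beta-1}|x|$. Integration bounds the remainder for $|x|\le\rho/2$. For larger $|x|$, boundedness of the remainder suffices.

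Finally, $H_j$ is nondecreasing, and $H_j'\ge\rho/2$ on a fixed neighborhood of zero. This gives the last inequality. □

With $R_t=R(e_{t-1})$, summing the definition of $M_t$ gives

$$\sum_{t\le m}U_t=\sum_{t\le m}M_t-mb-mD_h\bar e-\sum_{t\le m}R_t. \tag{10}$$

The next lemma uses the standard moment and summation arguments for averaging (Polyak & Juditsky, 1992; Anonymous, 2027, Appendix H).

**Lemma B.2 (Localization).** *For every $p\ge2$ and $1\le t\le m+1$,*
$$\|e_{t-1}\|_p\le Ct^{-\nu/2},\qquad\Big\|\sum_{t\le m}R_t\Big\|_p\le C\sqrt n\,\delta,\qquad\|\bar e\|_p\le Cn^{-1/2}.$$
*Moreover, $I_t=\mathbf 1\{|e_{t-1}|>\rho/4\}$ satisfies $\sum_{t\le m}\|I_t\|_p\le C$.*

*Proof. Step 1: the iterates.* By (9), $|b|^2\le C/n\le C\gamma_t$. Lemma B.1 therefore gives $e^\top H(e)\ge c|e|^2-C\gamma_t$. Projection is nonexpansive, so Taylor's inequality gives
$$|e_t|^p\le|e_{t-1}|^p+p\gamma_t|e_{t-1}|^{p-2}e_{t-1}^\top U_t+C(\gamma_t^2|e_{t-1}|^{p-2}+\gamma_t^p).$$
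Take expectations and apply Young's inequality $\gamma^2x^{p-2}\le\kappa\gamma x^p+C_\kappa\gamma^{1+p/2}$ with small $\kappa$. We obtain
$$\mathbb E|e_t|^p\le(1-c\gamma_t)\mathbb E|e_{t-1}|^p+C\gamma_t^{1+p/2}.$$
Since $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$ and the iterates are bounded, induction gives $\mathbb E|e_t|^p\le C\gamma_t^{p/2}$.

Markov's inequality with a high moment now bounds $\sum_t\|I_t\|_p$. Also, by (9),
$$\sum_{t\le m}\|R_t\|_p\le Ch^{\beta-1}n^{1-\nu}\le C\sqrt n\,\delta .$$

*Step 2: the average.* The projection residual $U_t-(e_t-e_{t-1})/\gamma_t$ has norm at most $2G$. It vanishes if $I_t=0$ and $\gamma_tG\le\rho/4$. Its sum is therefore bounded in $L^p$. Next,
$$\sum_{t\le m}\frac{e_t-e_{t-1}}{\gamma_t}=\frac{e_m}{\gamma_m}-\frac{e_0}{\gamma_1}-\sum_{t=1}^{m-1}\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)e_t$$
has $L^p$ norm $O(n^{\nu/2})$. Thus the left side of (10) is $O(\sqrt n)$ in $L^p$. So are $mb$, $\sum R_t$ and, by Azuma's inequality, $\sum M_t$. Since $D_h^{-1}$ is bounded, the bound on $\bar e$ follows. □

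**Lemma B.3 (Conditional centering of the density estimate).** *For every $p\ge2$,*
$$\|\widehat f-f(\boldsymbol Q)\|_p\le C\sqrt\delta,\qquad\|\mathbb E(\widehat f\mid\mathcal H_m)-f(\boldsymbol Q)\|_p\le C\delta .$$

*Proof. Step 1: conditional independence.* Let $w(y\mid q)$ be the report probability at thresholds $q$. The joint density of the first $m$ dithers and reports is
$$\prod_{t\le m}\tfrac12\,w(Y_t\mid\boldsymbol q_{t-1}+hu_t\mathbf 1_k).$$
Each $\boldsymbol q_{t-1}$ is a function of earlier reports alone. Hence the $u_t$ are independent given $\mathcal H_m$, and $\bar u_t=\mathbb E(u_t\mid\mathcal H_m)$ equals $\mathbb E(u_t\mid\mathcal H_t)$. Hoeffding's inequality, applied conditionally, gives
$$\|\widetilde f-\mathbb E(\widetilde f\mid\mathcal H_m)\|_p=\frac3{mh}\Big\|\sum_{t\le m}(u_t-\bar u_t)U_t\Big\|_p\le\frac C{\sqrt n\,h}=C\sqrt\delta .$$

*Step 2: the conditional mean.* Privacy implies $\max_c\mathsf W(y\mid c)\le e^\varepsilon w(y\mid q)$. Therefore
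$$\Big|\frac{w(y\mid q')}{w(y\mid q)}-1\Big|\le2e^\varepsilon\sum_j|F(q_j')-F(q_j)| .$$
When $I_t=0$, the conditional density of $u_t$ is thus $\frac12+O(h)$, so $|\bar u_t|\le Ch$. It follows that $\xi_t=-3(1-I_t)\bar u_tU_t/h$ is bounded and $\mathcal H_t$-measurable. By Lemma B.2,
$$\Big\|\mathbb E(\widetilde f\mid\mathcal H_m)-\frac1m\sum_{t\le m}\xi_t\Big\|_p\le\frac C{nh}\sum_{t\le m}\|I_t\|_p\le C\delta .$$
The tower property and (1) give
$$\mathbb E(\xi_{t,j}\mid\mathcal H_{t-1})=\frac{3(1-I_t)}{2h}\int_{-1}^1uF(q_{t-1,j}+hu)\,du=f(Q_j)+O\{(h+|e_{t-1}|)^\beta\}.$$
The last estimate also holds when $I_t=1$, because then $|e_{t-1}|>\rho/4$. The average of these errors has $L^p$ norm at most $C(h^\beta+n^{-\nu\beta/2})\le C\delta$. The martingale part of $m^{-1}\sum\xi_t$ has norm $O(n^{-1/2})$. This proves both claims for $\widetilde f$.

*Step 3: truncation.* All moments are available, so the event $\max_j|\widetilde f_j-f(Q_j)|>\rho/2$ has probability $O(n^{-A})$ for every $A$. Off this event $\widehat f=\widetilde f$, and always $|\widehat f-\widetilde f|\le C/h$. Both claims therefore transfer to $\widehat f$. □

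We use the theorem of Bentkus (2003) in the following form. If $\zeta_1,\dots,\zeta_N$ are i.i.d. in $\mathbb R^k$ with mean zero and identity covariance, then $N^{-1/2}\sum\zeta_i$ and $N_k(0,\mathrm{Id})$ assign probabilities differing by at most $C_k\mathbb E|\zeta_1|^3/\sqrt N$ to each convex set.

*Proof of Theorem 3.1. Step 1: decomposition.* By symmetry of $K$, coverage is the event $T\in K$, where
$$T=\sqrt n\,\widehat D(\widehat{\boldsymbol Q}-\boldsymbol Q)=\sqrt n\,\widehat D\bar e+n^{-1/2}\sum_{t\le n}U_t .$$
Put
$$S_1=n^{-1/2}\sum_{t\le m}M_t,\qquad S_2=n^{-1/2}\sum_{t>m}\{U_t-\boldsymbol\tau+F(\overline{\boldsymbol q})\}.$$
Substituting (10) yields
$$T=S_1+S_2+b'+N+R', \tag{11}$$
where $b'=-mb/\sqrt n$, $N=\sqrt n(\widehat D-D)\bar e$, and
$$R'=-n^{-1/2}\Big[m(D_h-D)\bar e+\sum_{t\le m}R_t+(n-m)\{F(\overline{\boldsymbol q})-\boldsymbol\tau-D\bar e\}\Big].$$
The expression in braces is $O(|\bar e|^{1+\beta})$, and $\bar e$ is $\mathcal H_m$-measurable. Lemmas B.1–B.3, (9) and the Cauchy–Schwarz inequality give
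$$|b'|^2+\mathbb E|R'|+\mathbb E|N|^2+\mathbb E\big|\mathbb E(N\mid\mathcal H_m)\big|\le C\delta. \tag{12}$$

*Step 2: smoothing by the second half.* Condition on the first $m$ reports and dithers. Every term in (11) except $S_2$ is then fixed, and the summands of $S_2$ are i.i.d.

The first two moments of a score are affine in the category probabilities, and $|F(q)-\boldsymbol\tau|\le C|q-\boldsymbol Q|$ for all $q$. Each score in $S_2$ therefore has covariance $\Sigma+O(|\bar e|)$.

Let $\Gamma_2\sim N_k(0,(1-m/n)\Sigma)$. When $|\bar e|$ is below a small constant, apply Bentkus's theorem and then replace the covariance by that of $\Gamma_2$. The replacement costs $O(|\bar e|)$ in total variation. Thus $S_2$ and $\Gamma_2$ differ by at most $C(n^{-1/2}+|\bar e|)$ on convex sets. For larger $|\bar e|$ this bound is trivial. With $\varphi(x)=\mathbb P(x+\Gamma_2\in K)$, we obtain
$$\mathbb P(T\in K)=\mathbb E\varphi(S_1+b'+N+R')+O(n^{-1/2}).$$
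The function $\varphi$ is even. Its first three derivatives are bounded uniformly in $K$.

*Step 3: removing the density noise.* Dropping $R'$ costs $O(\delta)$. Expand in $N$ around $S_1+b'$. The gradient $\nabla\varphi(S_1+b')$ is $\mathcal H_m$-measurable, so the linear term has expectation at most $C\,\mathbb E|\mathbb E(N\mid\mathcal H_m)|$ in absolute value. The quadratic remainder contributes at most $C\,\mathbb E|N|^2$. By (12),
$$\mathbb P(T\in K)=\mathbb E\varphi(S_1+b')+O(\delta).$$

*Step 4: Gaussian replacement.* As in Step 2, $\operatorname{Var}(M_t\mid\mathcal H_{t-1})=\Sigma+O(h+|e_{t-1}|)$. Replace $M_m,M_{m-1},\dots,M_1$, in that order, by independent $N_k(0,\Sigma)$ vectors. At step $t$, the other summands are either $\mathcal H_{t-1}$-measurable or independent Gaussians. A third-order Taylor expansion bounds the change in expectation by
$$Cn^{-1}(h+\mathbb E|e_{t-1}|)+Cn^{-3/2}.$$
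These errors sum to $O(\delta)$ by (9) and Lemma B.2.

We are left with $\mathbb P\{b'+N_k(0,\Sigma)\in K\}$. This is an even function of $b'$ with bounded Hessian. It differs from its value at zero by $O(|b'|^2)=O(\delta)$, which proves (i).

*Step 5: size.* Put $x_j=\widehat f_j/f(Q_j)-1$. If $\max_j|x_j|\le1/2$, then
$$\prod_{j\in J}(1+x_j)^{-1}=1-\sum_{j\in J}x_j+O(|x|^2).$$
The complementary event has probability $O(n^{-A})$ for every $A$. On it, the product and the linear term are $O(n^k)$. Lemma B.3 gives $|\mathbb Ex_j|+\mathbb E|x|^2\le C\delta$, which proves (ii). □

*Proof of Corollary 3.2.* Conditioning on $\mathcal G$ fixes the channel and the critical rule. Theorem 3.1 applies to both the open and closed versions of $K$, which have equal Gaussian probability. Under Gaussian calibration, that probability is $1-\alpha$. Under frozen-score calibration, the frozen probabilities of the two versions bracket $1-\alpha$. Bentkus's theorem then shows that the Gaussian probability is $1-\alpha+O(n^{-1/2})$. □

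## C LOWER-BOUND TOOLS AND PROOFS

In this appendix, constants depend only on $k,\boldsymbol\tau,\varepsilon,\alpha,\beta$. The threshold for large $n$ may also depend on $L$ and $\rho$. Put
$$r=n^{-1/3},\qquad\Theta=[-2r,2r]^k,\qquad\Psi(v)=\mathbb P(\chi_k^2\le c_\alpha v^{2/k}).$$
The derivative $\Psi'(v)$ is proportional to $\exp(-c_\alpha v^{2/k}/2)$. Hence $\Psi$ is Lipschitz and strictly concave, with $\Psi(0)=0$ and $\Psi''(1)<0$. Writing $\psi=\Psi'(1)>0$, we have, for $v,x\ge0$,

$$\Psi(v)\le1-\alpha+\psi(v-1)-c\min\{(v-1)^2,1\},\qquad\Psi\{(1+x)v\}\le\Psi(v)+x. \tag{13}$$

### C.1 Likelihood ratios under interaction

The first lemma is a chi-square form of the privacy contraction of Duchi et al. (2018). For two-point bounds under full interaction, see also Joseph et al. (2019).

**Lemma C.1 (Orthogonality and contraction).** *For data laws $P,P'$, put $y_i=\int g_i(Z,x)\,dP'\big/\int g_i(Z,x)\,dP-1$ and $\ell=(e^\varepsilon-1)\mathrm{TV}(P,P')$. Then $|y_i|\le\ell$, and $\mathbb E_P\prod_{i\in J}y_i=0$ for each nonempty $J\subseteq\{1,\dots,n\}$. The chi-square divergence of the transcript law under $P'$ from that under $P$ is at most $e^{n\ell^2}-1$.*

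*Proof.* The bound on $y_i$ follows from $\sup_xg_i-\inf_xg_i\le(e^\varepsilon-1)\inf_xg_i$. By (6), $\prod_{i\in J}(1+y_i)$ is the likelihood ratio when exactly the users in $J$ have law $P'$. It has mean one for every $J$, and inclusion–exclusion gives the second claim. Finally,
$$\mathbb E_P\prod_i(1+y_i)^2\le\mathbb E_P\prod_i(1+\ell^2+2y_i)=(1+\ell^2)^n .\qquad\square$$

### C.2 A second-order bound on average coverage

For a cube $\theta^\circ+(-w,w)^k\subseteq\Theta$, let $\varpi_{\theta^\circ,w}$ be the prior density on that cube proportional to $\prod_j(1-x_j^2)^4$, where $x_j=(\theta_j-\theta_j^\circ)/w$.

**Lemma C.2 (Coverage in terms of realized volume).** *Let $G_0,\dots,G_k$ be any probability laws on $\mathbb R$. Draw $\theta\sim\varpi_{\theta^\circ,w}$, and then draw i.i.d. data from $P_\theta=\sum_cp_c(\theta)G_c$. For all large $n$, every $\varepsilon$-LDP confidence set $S$ for $\theta$ satisfies*
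$$\mathbb P(\theta\in S)\le\mathbb E\,\Psi\{\operatorname{vol}(S)/v_n\}+C\Big(r+\frac1{nw^2}\Big).$$

The proof uses two classical inequalities.

- A density on an open convex subset of $\mathbb R^k$ whose negative logarithm has Hessian at least $a\,\mathrm{Id}$ has covariance at most $a^{-1}\mathrm{Id}$ (Brascamp & Lieb, 1976).
- For a standard normal vector $\Gamma$ and a compactly supported $C^1$ function $g$, $\mathbb E|g(\Gamma)-\mathbb Eg(\Gamma)|\le2\,\mathbb E|\nabla g(\Gamma)|$ (Pisier, 1986).

*Proof. Step 1: observed information.* The vector with coordinates $\lambda_{i,c}=\int g_i\,dG_c/\int g_i\,dP_0$ belongs to $\Lambda$. Put $s_i=s(\lambda_i)$. By (8), the likelihood is proportional to $\prod_i(1+\theta^\top s_i)$. Define
$$\bar s=\frac1n\sum_is_i,\qquad J_n=\frac1n\sum_is_is_i^\top .$$
Apply Lemma C.1 to $P_\theta$ and to the law obtained by adding a small constant to $\theta_j$. It shows that the bounded variables $s_{i,j}/(1+\theta^\top s_i)$, $1\le i\le n$, are centered and uncorrelated under $P_\theta$. They differ from $s_{i,j}$ by $O(r)$. Hence
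$$\mathbb E|\bar s|\le C(n^{-1/2}+r)\le Cr. \tag{14}$$

Let $\mathcal S$ contain the closed ball of radius $c_0$ about zero. If $\bar s\ne0$, add mass $|\bar s|/c_0$ at $-c_0\bar s/|\bar s|$ to the empirical law of the $s_i$, and renormalize. The resulting law $\mu$ has mean zero, and $J_n\preceq(1+|\bar s|/c_0)I(\mu)$. Thus, for every transcript, $\det J_n\le(1+C|\bar s|)\det I_*$.

Let $\kappa=\kappa(Z)\ge0$ be the smallest number for which $A=J_n+\kappa\,\mathrm{Id}$ has determinant at least $\det I_*$. Then
$$1\le\det A/\det I_*\le1+C|\bar s|,\qquad c\,\mathrm{Id}\preceq A\preceq C\,\mathrm{Id}. \tag{15}$$
The lower eigenvalue bound follows from the determinant bound and the boundedness of $J_n$ and $\kappa$.

*Step 2: posterior concentration.* Reveal the additional observation $Z'=\sqrt{n\kappa}\,\theta+\Gamma$, with independent standard normal $\Gamma$. This does not change $S$ or its coverage. The posterior given $(Z,Z')$ has density $\mathsf p\propto\varpi e^{-\mathcal L}$, where $\varpi=\varpi_{\theta^\circ,w}$ and
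$$\nabla^2\mathcal L(\theta)=\sum_i\frac{s_is_i^\top}{(1+\theta^\top s_i)^2}+n\kappa\,\mathrm{Id}=nA+O(nr) \tag{16}$$
uniformly on $\Theta$.

Let $\theta'$ be a posterior draw, conditionally independent of $\theta$. The prior is log-concave, so (15), (16) and the Brascamp–Lieb inequality give
$$\mathbb E|\theta-\theta'|^2\le C/n. \tag{17}$$

*Step 3: Gaussian approximation.* Let $\phi$ be the normal density with covariance $(nA)^{-1}$ and mean $\theta'+(nA)^{-1}\nabla\log\mathsf p(\theta')$. Then
$$\nabla\log(\mathsf p/\phi)(\theta)=\nabla\log\mathsf p(\theta)-\nabla\log\mathsf p(\theta')+nA(\theta-\theta').$$
The function $B(\theta)=\sum_j(1-x_j^2)^{-2}$ is convex on the prior cube. It satisfies $\|\nabla^2\log\varpi\|\le16B/w^2$ and $\int B^2\varpi\le C$. Integrating the Hessian along the segment from $\theta'$ to $\theta$ and using (16), we get
$$|\nabla\log(\mathsf p/\phi)(\theta)|\le C|\theta-\theta'|\big[nr+w^{-2}\{B(\theta)+B(\theta')\}\big].$$

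The ratio $\mathsf p/\phi$, extended by zero, is $C^1$ with compact support. Apply Pisier's inequality to it after standardizing $\phi$, and then average over $(Z,Z',\theta')$. Both $\theta$ and $\theta'$ have marginal law $\varpi$. Hence (17) and the Cauchy–Schwarz inequality give
$$\mathbb E\int|\mathsf p-\phi|\le Cn^{-1/2}\,\mathbb E|\nabla\log(\mathsf p/\phi)(\theta)|\le C\Big(r+\frac1{nw^2}\Big). \tag{18}$$

*Step 4: volume.* Among sets of a given volume, a superlevel set of $\phi$ has the largest $\phi$-mass. By (2), (13) and (15),
$$\int_S\phi\le\Psi\Big\{\frac{\operatorname{vol}(S)}{v_n}\Big(\frac{\det A}{\det I_*}\Big)^{1/2}\Big\}\le\Psi\Big\{\frac{\operatorname{vol}(S)}{v_n}\Big\}+C|\bar s| .$$
Since $\mathbb P(\theta\in S)=\mathbb E\int_S\mathsf p$, equations (14) and (18) complete the proof. □

### C.3 Proofs of the minimax bounds

*Proof of Theorem 3.3.* We may assume $\Delta\le1$. Put $\Delta'=\Delta+r$ and $V=\operatorname{vol}(\mathcal C)/v_n$.

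*Step 1: a Lipschitz family.* On $[0,1]$, set $\sigma_0=0$, $\sigma_{k+1}=1$ and
$$\sigma_j(x)=\min\big[1,\max\{0,(\tau_j+r-x)/(2r)\}\big],\qquad1\le j\le k .$$
For large $n$, $(\sigma_{c+1}-\sigma_c)/\pi_c$ is a probability density. Call its distribution function $G_c$, and let $F_\theta=\sum_cp_c(\theta)G_c$. Then $F_0$ is uniform. For $\theta\in\Theta$, the density $f_\theta$ equals $1+O(r)$ and is $C$-Lipschitz on $[0,1]$. Its $\beta$-Hölder constant is therefore at most $Cr^{1-\beta}$.

The quantiles satisfy $Q_j(\theta)=\tau_j+O(r)$. Consequently $F_\theta\in\mathcal F^\circ$ for large $n$, provided $L_0$ is large enough.

At $x=\tau_j+O(r)$ we have $G_c(x)=\mathbf 1\{c<j\}+O(r)$. Thus
$$\partial F_\theta(x)/\partial\theta_i=G_{i-1}(x)-G_i(x)=\mathbf 1\{i=j\}+O(r).$$
Implicit differentiation gives $\nabla\boldsymbol Q(\theta)=-\mathrm{Id}+O(r)$. The quantile map is therefore injective on the convex set $\Theta$, and
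$$\operatorname{vol}\{\theta\in\Theta:\boldsymbol Q(\theta)\in\mathcal C\}\le(1+Cr)\operatorname{vol}(\mathcal C). \tag{19}$$
Also $v_n(F_\theta)=\{1+O(r)\}v_n$, so (7) gives
$$\mathbb E_\theta V\le1+C\Delta',\qquad\theta\in\Theta. \tag{20}$$

*Step 2: the volume is nearly constant.* Apply Lemma C.2 to the set in (19), with prior $\varpi_{0,2r}$. Since $1/(nr^2)=r$, the coverage condition gives $1-\alpha\le\mathbb E\Psi(V)+C\Delta'$. Put
$$d(\theta)=\mathbb E_\theta\min\{(V-1)^2,1\}.$$
By (13) and (20), $\int d(\theta)\varpi_{0,2r}(\theta)\,d\theta\le C\Delta'$.

This prior is at least $cr^{-k}$ on $[-r,r]^k$. Fix $w\le r/2$. The average of $\varpi_{\theta^\circ,w}$ over $\theta^\circ\in[-r/2,r/2]^k$ is supported in $[-r,r]^k$ and bounded by $r^{-k}$. Hence some such $\theta^\circ$ satisfies
$$\int d(\theta)\,\varpi_{\theta^\circ,w}(\theta)\,d\theta\le C\Delta'. \tag{21}$$
We use this narrower prior from now on.

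*Step 3: stretching one quantile.* Fix a smooth function $\chi$ supported in $[-3,3]$, with $\chi(y)=y$ on $[-2,2]$. Let $x_0=Q_1(\theta^\circ)$ and
$$\mathcal T(x)=x+\eta w\,\chi\{(x-x_0)/w\}.$$
For $0<\eta\le\eta_0$, with $\eta_0\le1$ a small constant, this is an increasing diffeomorphism of $[0,1]$. Let $\widetilde F_\theta$ be the image of $F_\theta$ under $\mathcal T$. Its density is $(f_\theta/\mathcal T')\circ\mathcal T^{-1}$.

The derivative $\mathcal T'$ equals $1+O(\eta)$ and is $C\eta/w$-Lipschitz. The new density therefore has $\beta$-Hölder constant at most $C_1(r^{1-\beta}+\eta w^{-\beta})$. It differs from $f_\theta$ by $O(\eta)$, and only on an interval of length $6w$. Thus $\mathrm{TV}(F_\theta,\widetilde F_\theta)\le C\eta w$.

Suppose for the moment that
$$w\le r/2,\qquad\eta\le\eta_0,\qquad n\eta^2w^2\le1,\qquad C_1(r^{1-\beta}+\eta w^{-\beta})\le L. \tag{22}$$
Then $\widetilde F_\theta\in\mathcal F$ for large $n$.

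On the prior cube, $|Q_1(\theta)-x_0|<2w$. There the first quantile of $\widetilde F_\theta$ is $x_0+(1+\eta)\{Q_1(\theta)-x_0\}$, and the other quantiles are unchanged. So, on this cube, (19) holds for the new quantile map with its right side divided by $1+\eta$.

The laws $\widetilde F_\theta$ are again mixtures of fixed laws with weights $p_c(\theta)$. Lemma C.2 therefore applies to them. Put $\Xi=\Psi\{V/(1+\eta)\}$. Let $\widetilde{\mathbb E}$ and $\mathbb E$ denote prior-averaged expectations under the stretched and original families. The coverage condition gives
$$\widetilde{\mathbb E}\,\Xi\ge1-\alpha-C\Delta'-\frac C{nw^2}. \tag{23}$$
In contrast, (13) and (20) give
$$\mathbb E\,\Xi\le1-\alpha-\psi\eta/2+C\Delta'. \tag{24}$$

*Step 4: change of measure.* By Lemma C.1 and (22), the chi-square divergence between the two transcript laws at each $\theta$ is at most $Cn\eta^2w^2$. Since $\Psi$ is bounded and Lipschitz,
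$$\mathbb E_\theta\big[\Xi-\Psi\{1/(1+\eta)\}\big]^2\le Cd(\theta).$$
The Cauchy–Schwarz inequality and (21) yield $|\widetilde{\mathbb E}\,\Xi-\mathbb E\,\Xi|\le C\eta\sqrt{nw^2\Delta'}$. Combining this with (23) and (24), we obtain
$$\eta\le C_2\Big(\Delta'+\frac1{nw^2}+\eta\sqrt{nw^2\Delta'}\Big). \tag{25}$$
Neither $C_1$ nor $C_2$ depends on $L$, $w$ or $\eta$.

*Step 5: choice of scales.* Take
$$w=\Big(\frac{8C_1C_2}{nL}\Big)^{1/(2+\beta)},\qquad\eta=\frac{4C_2}{nw^2}.$$
Then $\eta\to0$, $n\eta^2w^2=4C_2\eta\to0$, and $C_1\eta w^{-\beta}=L/2$. If $\beta<1$, then also $w=o(r)$ and $r^{1-\beta}\to0$, so (22) holds for large $n$. If $\beta=1$, it holds for large $n$ once $L_0\ge\max(64C_1C_2,2C_1)$.

Put $x=nw^2\Delta'$. Dividing (25) by $\eta$ gives $3/4\le x/4+C_2\sqrt x$, so $x$ is bounded below by a positive constant. Therefore
$$\Delta+n^{-1/3}\ge c_1L^{2/(2+\beta)}\delta_n .$$
If $\beta<1$, then $n^{-1/3}=o(\delta_n)$. If $\beta=1$, enlarge $L_0$ so that $c_1L_0^{2/3}\ge2$. In both cases the theorem follows with $c=c_1/2$. □

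*Proof of Corollary 3.4.* For the lower bound, apply Theorem 3.3 with $\Delta$ equal to the positive part of the worst-case relative excess volume.

For the upper bound, use the channel of Proposition 2.1 and $K=\{x:x^\top I_*x\le c_\alpha+C'\delta_n\}$. The $\chi^2_k$ density is positive at $c_\alpha$. For large enough $C'$ and all large $n$, Theorem 3.1(i) therefore gives coverage at least $1-\alpha$ throughout $\mathcal F$. By (2), (5) and Theorem 3.1(ii),
$$\frac{\mathbb E_F\operatorname{vol}\{\mathcal C_n(K)\}}{v_n(F)}=\Big(1+\frac{C'\delta_n}{c_\alpha}\Big)^{k/2}\,\mathbb E_F\prod_{j=1}^k\frac{f(Q_j)}{\widehat f_j}=1+O(\delta_n)$$
uniformly over $F\in\mathcal F$. □
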